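\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{On the number of Fourier samples needed to recover block images
with anisotropic total variation}
\author{Claude}
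\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A block image is a periodic image $x\in\bbC^{N\times N}$ whose jumps lie on
unknown horizontal and vertical lines, with parallel lines at least $N/M$ pixels
apart. We assume $3\le M\le N/4$. Poon showed that anisotropic total variation
minimization recovers such an image from $O(M)$ Cartesian lines of its Fourier
transform, that is, from $O(MN)$ samples. We construct one explicit set of
$O(M^2\log\log(N/M))$ Fourier samples which recovers all block images. When $N$ is
a power of two, we prove that this order is optimal among all deterministic or
random sampling sets. The double logarithm is specific to Fourier sampling, since
$O(M^2)$ linear measurements of another kind suffice at every resolution. If the
jumps are only required to be separated within each row and each column, then order
$MN$ linear measurements are necessary for total variation minimization to recover
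every such image.
\end{abstract}

\section{Introduction}
Cand\`es, Romberg and Tao \cite{CRT} showed that total variation minimization
recovers a signal with $s$ jumps from $O(s\log N)$ random Fourier coefficients. For
an $N\times N$ image, $s$ counts the pixels along the edges, so it grows linearly
with $N$ even when the scene is fixed. Poon \cite{Poon16} showed that if the edges
are separated, then the factor $\log N$ can be dropped and the samples can be taken
along Cartesian lines. The deterministic, noiseless case of that result reads as
follows.

\begin{theorem}[\cite{Poon16}]\label{thm:poon}
There is an absolute constant $C$ with the following property. Suppose that in each
row and each column of $x\in\bbC^{N\times N}$, the jumps are at cyclic distance at
least $N/M$ from one another. Then $x$ is the unique image of least anisotropic
total variation among those which have the same Fourier coefficients as $x$ on the
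cross $\{k:\min(|k_1|,|k_2|)\le CM\}$.
\end{theorem}

The cross contains order $MN$ frequencies. In \cite[Section 3.1]{Poon16}, the
saving over random sampling is illustrated on images whose jumps lie on separated
horizontal and vertical lines. We call these \emph{block images}. They raise two
questions.

\paragraph{1. How much of each line is needed?}
A block image is described by at most $M^2$ values and $2M$ line positions, which
is far fewer than $MN$ numbers. However, the proof of Theorem \ref{thm:poon} uses
every sample on every line, because this is what splits the problem into one
dimensional problems.

\paragraph{2. Must the number of samples depend on the resolution?}
In one dimension it need not: $O(M)$ low frequencies suffice for every $N$
\cite{CFG,Poon15}. In two dimensions, Holler and Wirth \cite{HW} recover real block
images on the continuous torus from $O(M^2)$ low frequencies, provided that all
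jumps along any one line have the same sign. This excludes a checkerboard, or a
single Haar wavelet. On numerical evidence, they expect that some such condition is
necessary for low frequency data \cite[Remark 4]{HW}. This leaves open what a
better choice of frequencies could achieve.

\subsection{This paper's contribution}
We answer both questions. The table gives the order of the least number of
measurements from which anisotropic total variation minimization recovers every
image in a class, for $3\le M\le N/4$.
\begin{center}
\begin{tabular}{l|c|c}
 & Fourier samples & arbitrary linear measurements\\ \hline
block images & $M^2\log\log(N/M)$ & $M^2$\\
all images of Theorem \ref{thm:poon} & $MN$ & $MN$
\end{tabular}
\end{center}
Our main result is the top left entry. Its upper bound holds for every $N$, uses an
explicit subset of a cross, and needs no condition on signs. Its lower bound is
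proved when $N$ is a power of two. For arbitrary $N$ we obtain the weaker lower
bound $M^2+\log\log N$, which is still sharp for fixed $M$. The other three entries
hold for every $N$. The upper bound in the second row is Theorem \ref{thm:poon}, and
all the other bounds are proved here. The statements are in Section \ref{sec:main}
and the proofs in Section \ref{sec:proof}.

\subsection{Related works}
The closest results are \cite{Poon16} and \cite{HW}, described above. Guarantees
for total variation with random Fourier samples were obtained in
\cite{KW,Poon15,ADX}. They ask for at least as many samples as there are nonzero
gradient entries, and a block image can have order $MN$ of these. Line sampling with
wavelet regularization is studied in \cite{BBW}. Ongie and Jacob \cite{OJ} recover
images from a number of Fourier samples which does not depend on the resolution,
but they use annihilating filters, and their edges are zero sets of trigonometric
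polynomials. For Gaussian measurements in one dimension, Cai and Xu \cite{CX} showed
that uniform recovery by total variation needs at least order $\sqrt{sN}$
measurements. That bound concerns one random ensemble, while ours concerns every
choice of frequencies.

Several of our tools have well known sources. Certificates built by interpolating
with a localized kernel and its derivative go back to Cand\`es and Fernandez-Granda
\cite{CFG}. Our cusps are lacunary sums in the manner of Weierstrass. The lower
bound applies Minkowski's second theorem to the lattice of a Bohr set, a device
familiar from Ruzsa's proof of Freiman's theorem \cite{Ruzsa}. The non-Fourier
measurements come from an elementary, one-sided form of Assouad's snowflake
embedding \cite{Assouad}.

\subsection{Notation}
Throughout, $M$ and $N$ are integers with $3\le M\le N/4$, and
$$L=N/M,\qquad \delta=2^{-15}.$$
Vectors are functions on $\bbZ_N$ and images are functions on $\bbZ_N^2$.
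Frequencies are reduced modulo $N$ to
$[N]=\{-\lceil N/2\rceil+1,\dots,\lfloor N/2\rfloor\}$. The Fourier transforms are
$$
Az(k)=\sum_t z(t)e^{-2\pi ikt/N},\qquad
\tilde Az(k)=\sum_{t,r}z(t,r)e^{-2\pi i(k_1t+k_2r)/N}.
$$
For a set $\Omega$ of frequencies, $P_\Omega$ is the restriction to $\Omega$, and
$\cE(\Omega)$ is the space of vectors, or images, whose transform is supported in
$\Omega$.

Let $Dz(t)=z(t)-z(t-1)$ and $\nabla z(t)=z(t+1)-z(t)$, so that $D^*=-\nabla$. On
images, $D_i$ and $\nabla_i$ act in the $i$th variable, and
$$\nm{z}_{TV}=\nm{D_1z}_1+\nm{D_2z}_1 .$$
We write $(u\otimes v)(t,r)=u(t)v(r)$, $|y|_N=\mathrm{dist}(y,N\bbZ)$ and
$\nm{y}_\bbT=\mathrm{dist}(y,\bbZ)$. We set $\sgn z=z/|z|$ for $z\ne0$, and
$\sgn 0=1$. The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are
absolute.

\section{Key concepts}
The results depend on whether the jumps of different rows and columns are aligned.
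The first two definitions make this distinction.

\begin{definition}[Separation]
A set $S\subset\bbZ_N$ is \emph{separated} if $|a-a'|_N\ge L$ for all distinct
$a,a'\in S$. The class $\cS_{N,M}$ consists of the images $x$ for which every column
$D_1x(\cdot,r)$ and every row $D_2x(t,\cdot)$ has separated support.
\end{definition}

\begin{definition}[Block images]
A \emph{grid} is a pair $\Delta=(S_1,S_2)$ of separated sets. The variation of $z$
off the grid is
$$
\nm{z}_{TV,\Delta^c}=\sum_{t\notin S_1}\sum_r|D_1z(t,r)|
+\sum_t\sum_{r\notin S_2}|D_2z(t,r)| .
$$
We call $z$ a \emph{block image on $\Delta$} if $\nm{z}_{TV,\Delta^c}=0$. The class
$\cB_{N,M}\subset\cS_{N,M}$ consists of the block images on all grids.
\end{definition}

\begin{definition}[Recovery]
A linear map $\mathcal A$ \emph{recovers} $x$ if $x$ is the unique minimizer of
$\nm{z}_{TV}$ subject to $\mathcal Az=\mathcal Ax$. A set $\Omega\subset[N]^2$
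recovers $x$ if $P_\Omega\tilde A$ does. Let $m(N,M)$ be the least cardinality of a
set which recovers every image in $\cB_{N,M}$.
\end{definition}

The last definition describes what has to be added to the low frequencies.

\begin{definition}[Cusp spaces]\label{def:cusp}
A subspace $Z\subset\bbC^N$ is a \emph{cusp space} if it contains the constants and,
for each $a\in\bbZ_N$, a real vector $\psi_a$ such that
$$
0\le\psi_a\le\tfrac12,\qquad \psi_a(a)=0,\qquad
\psi_a(t)\ge 64\,\frac{|t-a|_N}{L}\quad\text{whenever }|t-a|_N\le\delta L .
$$
\end{definition}

\section{Main theorems}\label{sec:main}
Let $K=C_0M$, where $C_0$ is an absolute integer constant fixed in Lemma
\ref{lem:blocks}, and let $B=\{-K,\dots,K\}$. Let $\nu_*=\lceil\sqrt L\,\rceil$ and
$\nu_j=2^{2^j+j-1}$ for $j\ge0$, so that $(\nu_j)=(1,4,32,1024,\dots)$. Define
$$
\Gamma=\{0,\pm2^{14}M\nu_*\}\cup\{\pm2^{14}M\nu_j:\nu_j\le\nu_*\},\qquad
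\Omega_*=\big((B+\Gamma)\times B\big)\cup\big(B\times(B+\Gamma)\big).
$$
Thus $\Omega_*$ is a union of squares of side $2K+1$, centred on the two axes at
distances which grow doubly exponentially.

\begin{theorem}[Upper bound]\label{thm:upper}
We have $|\Omega_*|\lesssim M^2\log\log(N/M)$, and $|k_1|+|k_2|\lesssim\sqrt{MN}$
for all $k\in\Omega_*$. Let $x\in\bbC^{N\times N}$, let
$\nm{P_{\Omega_*}\tilde Ax-\xi}_2\le\eta$, and let $\hat x$ be a minimizer of
$$
\min_z\nm{z}_{TV}\quad\text{subject to}\quad
\nm{P_{\Omega_*}\tilde Az-\xi}_2\le\eta .
$$
Then, for every grid $\Delta$,
\begin{equation}\label{eq:err}
\nm{x-\hat x}_2\lesssim (N/M)^{3/2}\,\eta+(N/M)^2\,\nm{x}_{TV,\Delta^c}.
\end{equation}
In particular, $\Omega_*$ recovers every image in $\cB_{N,M}$.
\end{theorem}

For $\ell\ge4$, let $\mu(\ell)$ be the least integer $m\ge1$ such that
$\ell\le\big(120\,m\,(m+1)!\big)^{2^{m+1}}$. Taking logarithms twice gives
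$\log_2\log\ell\le\mu(\ell)+O(\log(2\mu(\ell)))$. Hence
$$
\mu(\ell)\gtrsim\log\log\ell,\qquad\text{and}\qquad
\mu(\ell)\ge(1-o(1))\log_2\log\ell\quad\text{as }\ell\to\infty .
$$

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n$ be a divisor of $N$ such that $\ell=\lfloor N/(2n)\rfloor\ge N/M$. There is a
family $\mathcal X\subset\cB_{N,M}$ of at most $n^2$ images, all on the same grid
and with values in $\{-1,0,1\}$, for which the following hold.
\begin{itemize}
\item[(i)] If $\Omega$ recovers every image in $\mathcal X$, then
$|\Omega|\ge n^2\mu(\ell)/4$. If $n=1$, then $|\Omega|\ge\mu(\ell)$.
\item[(ii)] If $\Omega$ is a random set and each image in $\mathcal X$ is recovered
with probability at least $1/2$, then $\mathbb E|\Omega|\ge n^2\mu(\ell)/8$.
\item[(iii)] If $\Omega$ recovers every image in $\mathcal X$, then it contains a
frequency with $|k_1|\ge\sqrt{nN}/5$.
\end{itemize}
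\end{theorem}

\begin{theorem}[Arbitrary linear measurements]\label{thm:linear}
Consider linear maps $\mathcal A:\bbC^{N\times N}\to\bbC^m$.
\begin{itemize}
\item[(i)] The least $m$ for which some $\mathcal A$ recovers every image in
$\cB_{N,M}$ satisfies $m\asymp M^2$.
\item[(ii)] If $\mathcal A$ recovers every $\{0,1\}$-valued image in $\cS_{N,M}$,
then $m\ge\lfloor M/3\rfloor N$.
\end{itemize}
\end{theorem}

If $N$ is a power of two, we may let $2n$ in Theorem \ref{thm:lower} be the largest
power of two not exceeding $M$, so that $n>M/4$. For every $N$, we may take $n=1$.
The three theorems therefore give the following.

\begin{corollary}\label{cor}
If $N$ is a power of two, then
$$m(N,M)\asymp M^2\log\log(N/M).$$
For every $N$, we have
$M^2+\log\log N\lesssim m(N,M)\lesssim M^2\log\log(N/M)$.
\end{corollary}

\subsection{Remarks on the main results}

\paragraph{The source of the double logarithm:}
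For $n=1$, the family $\mathcal X$ is a single Haar wavelet, and this one image
already needs $(1-o(1))\log_2\log N$ samples. The cause is not a lack of
information, since the block images on a given grid are determined by $O(M^2)$ low
frequencies (Lemma \ref{lem:blocks}(c)). By Theorem \ref{thm:linear}(i), it is not
total variation alone either. A certificate for the Haar wavelet has to contain a
cusp. Cusps at all positions fit into a space of dimension five, but one cusp takes
order $\log\log N$ exponentials.

\paragraph{The length of the lines:}
For block images, Theorem \ref{thm:upper} allows the lines of the cross to be cut
off at frequency $O(\sqrt{MN})$. When $N$ is a power of two, Theorem
\ref{thm:lower}(iii) shows that no cutoff of smaller order is possible, however many
samples are taken below it.

\paragraph{Stability and constants:}
With order $M$ jumps per row and column, and order $M$ lines in each direction, the
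bound on $\nm{x-\hat x}_2$ stated in \cite{Poon16} is
$(N/M)^2(\eta+\sqrt M\nm{x}_{TV,\Delta^c})$ in our notation. Up to a constant,
\eqref{eq:err} is no worse. We have not optimized the constants, and they are large,
so $\Omega_*$ is not proposed as a practical sampling map. Unlike the random part of
the theorem in \cite{Poon16}, our count does not improve when the grid has far fewer
than $M$ lines.

\section{Proofs}\label{sec:proof}
By the sum and chain rules for subdifferentials, $x$ minimizes $\nm{\cdot}_{TV}$
among the images with the same coefficients on $\Omega$ if and only if there are
images $p,q$ such that
\begin{equation}\label{eq:kkt}
\nm{p}_\infty,\nm{q}_\infty\le1,\qquad
\rho:=D_1^*p+D_2^*q\in\cE(\Omega),\qquad \re\ip{x}{\rho}=\nm{x}_{TV}.
\end{equation}
Along a grid line, $p$ has to follow the signs of the jumps, so it is in general not
band-limited. The certificates in \cite{Poon16} place $p$ and $q$ themselves in
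$\cE(\Omega)$, which whole lines make possible. We instead start from a pair with
small spectrum and add a divergence free field, which corrects the values on the
grid without changing $\rho$. Near a grid line, the unwanted part of the correction
grows linearly with the distance from the line, and a cusp makes room for it. The
lower bound shows that the cusp cannot be avoided.

\subsection{One dimensional constructions}
Let $U=\cE(B)$. Let $\chi(y)=\max(1-4y^2,0)^4$, which is a $C^3$ function supported
in $[-\frac12,\frac12]$. For a nonempty separated set $S$, $a\in S$, $y\in\bbR$ and
$r\in\bbZ$, put
$$
\chi_a(y)=\chi\Big(\frac{|y-a|_N}{L}\Big),\qquad
d(y)=\min\Big\{\frac12,\ \min_{a\in S}\frac{|y-a|_N}{L}\Big\},\qquad
\bar d(r)=\int_r^{r+1}d(y)\,dy .
$$
At each point at most one $\chi_a$ is nonzero, and $|\chi'(y)|\le32|y|$. Hence
\begin{equation}\label{eq:chi}
\sum_{a\in S}\chi_a(y)=\chi(d(y))\le1-4d(y)^2,\qquad
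\sum_{a\in S}|\nabla\chi_a(r)|\le\frac{32\,\bar d(r)}{L}.
\end{equation}

\begin{lemma}\label{lem:hermite}
For each $\varepsilon>0$ there is a constant $C(\varepsilon)$ with the following
property. If $K\ge C(\varepsilon)M$ and $S$ is nonempty and separated, then there is
a linear map $T$ from $N$-periodic $C^3$ functions to $N$-periodic trigonometric
polynomials of degree at most $K$ such that, for all $y$,
$$
|(f-Tf)(y)|\le\varepsilon\,d(y)^2L^3\nm{f'''}_\infty,\qquad
|(f-Tf)'(y)|\le\varepsilon\,d(y)L^2\nm{f'''}_\infty .
$$
\end{lemma}
\begin{proof}
Rescale the variable by $L$, so that the period is $M$ and the points of $S$ are at
least $1$ apart. Suppose $K\ge2M$. Let $V$ be the de la Vall\'ee Poussin operator
which has degree at most $K$ and reproduces polynomials of degree
$\lfloor K/2\rfloor$. It is uniformly bounded in the supremum norm and commutes with
differentiation. So Jackson's theorem \cite[Chapter 7]{DL} gives
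$\nm{(f-Vf)^{(i)}}_\infty\lesssim(M/K)^{3-i}\nm{f'''}_\infty$ for $i=0,1,2$. Define
$$
Hg(y)=\sum_{a\in S+M\bbZ}\big(g(a)+g'(a)(y-a)\big)\chi(y-a).
$$
Then $g-Hg$ and its derivative vanish on $S$, and
$\nm{Hg}_{C^3}\lesssim\nm{g}_{C^1}$. With $R=H(I-V)$ and $E=(I-H)(I-V)$, we have
$I=V+R+E$ and
$$
\nm{Rf}_{C^3}+\nm{Ef}_{C^2}\le\gamma\nm{f'''}_\infty,\qquad\gamma\lesssim M/K .
$$
Take $K/M$ so large that $\gamma\le\min(1/2,\varepsilon/8)$. Then
$f_*=\sum_{j\ge0}R^jf$ converges in $C^3$, with
$\nm{f_*'''}_\infty\le2\nm{f'''}_\infty$ and $f=(I-R)f_*=Vf_*+Ef_*$. Put $Tf=Vf_*$.
The error $Ef_*$ has $C^2$ norm at most $2\gamma\nm{f'''}_\infty$, which gives the
claim where $d=1/2$. It vanishes on $S$ together with its derivative, so Taylor's
formula gives the claim where $d<1/2$.
\end{proof}

\begin{lemma}\label{lem:blocks}
If $C_0$ is a sufficiently large absolute constant, then the following hold for
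every nonempty separated set $S$.
\begin{itemize}
\item[(a)] There are $\tilde\chi_a\in U$, $a\in S$, with
$\sum_a|\tilde\chi_a(t)-\chi_a(t)|\le d(t)^2/3$ for all $t\in\bbZ_N$.
\item[(b)] Let $\sigma\in\bbC^N$ satisfy $|\sigma|\equiv1$ and
$\supp D\sigma\subset S$. Then $\sigma=f+\nabla F$, where $f\in U$,
$\nm{f}_\infty\le3$, and for all $r\in\bbZ_N$ and $0\le\lambda\le1/2$,
\begin{align}
|\sigma(r)-\lambda f(r)|&\le1-\lambda\,\bar d(r),\label{eq:f}\\
|F(r)|&\le L\big(d(r)\one_{\{d(r)\le\delta\}}+d(r)^2/16\big).\label{eq:F}
\end{align}
\item[(c)] Let $\Pi$ be the orthogonal projection onto $U$. If $\supp Dz\subset S$,
then $\nm{\Pi z}_2\ge\nm{z}_2/2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\tilde\chi_a=T\chi_a$, with $\varepsilon\le1/(3\nm{\chi'''}_\infty)$. Given
$t$, apply Lemma \ref{lem:hermite} to $\sum_ac_a\chi_a$, where $|c_a|=1$ and
$c_a(\chi_a-\tilde\chi_a)(t)\ge0$.

(b) We first smooth $\sigma$ without changing its integral between consecutive
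points of $S$. Let $\theta(y)=\sgn y$ for $|y|\ge1$, and
$$
\theta(y)=\tfrac18(15y-10y^3+3y^5)+\tfrac52y(1-y^2)^3\qquad\text{for }|y|\le1 .
$$
This function is odd and $C^2$. It satisfies $y\le\theta(y)\le2$ on $[0,1]$, and
$\int_0^1\theta=1$. Therefore $\Theta(y)=\int_0^y(\sgn-\theta)$ is supported in
$[-1,1]$, and $|\Theta(y)|\le|y|$. Extend $\sigma$ to $\bbR$ by
$\sigma(y)=\sigma(\lfloor y\rfloor)$, and put
$$
F_0(y)=\sum_{b\in S+N\bbZ}\frac{D\sigma(b)}2\,\delta L\,
\Theta\Big(\frac{y-b}{\delta L}\Big),\qquad f_0=\sigma-F_0' .
$$
Then $|F_0|\le Ld\,\one_{\{d\le\delta\}}$. Within distance $L/2$ of $b\in S$ we have
$$
f_0(y)=\frac{\sigma(b)+\sigma(b-1)}2+\frac{\sigma(b)-\sigma(b-1)}2\,
\theta\Big(\frac{y-b}{\delta L}\Big),
$$
and $f_0=\sigma$ elsewhere. So $f_0$ is $C^2$, with
$\nm{f_0''}_\infty\le\nm{\theta''}_\infty(\delta L)^{-2}$. At a point $y$ with
$d(y)>0$, put $\vartheta=\theta(d(y)/\delta)\in[0,2]$. Then
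$f_0(y)=\frac{1+\vartheta}2\sigma(y)+\frac{1-\vartheta}2\zeta$ for some $\zeta$ with
$|\zeta|=1$. Hence $|f_0|\le2$, and for $0\le\lambda\le1/2$,
\begin{equation}\label{eq:f0}
|\sigma(y)-\lambda f_0(y)|\le1-\lambda\frac{1+\vartheta}2
+\lambda\frac{|1-\vartheta|}2=1-\lambda\min(1,\vartheta)\le1-2\lambda d(y).
\end{equation}

Next, let $c$ be the mean of $f_0$, let $J$ be a periodic primitive of $f_0-c$, and
let $e=J-TJ$, with $\varepsilon\le\delta^2/(16\nm{\theta''}_\infty)$. Lemma
\ref{lem:hermite} gives $|e|\le Ld^2/16$ and $|e'|\le d/16$. The function
$f_0-e'=c+(TJ)'$ is a trigonometric polynomial of degree at most $K$, and
$\sigma=(f_0-e')+(F_0+e)'$ almost everywhere. Integrating over $[r,r+1]$ gives
$\sigma=f+\nabla F$, where
$$
f(r)=\int_r^{r+1}(f_0-e'),\qquad F(r)=F_0(r)+e(r).
$$
Here $f\in U$. The bounds on $f_0$, $F_0$, $e$ and $e'$ give $\nm{f}_\infty\le3$ and
\eqref{eq:F}. Integrating \eqref{eq:f0} and using $|e'|\le d$ gives \eqref{eq:f}.

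(c) The vector $z$ is constant on intervals of length at least $L$. So, for integers
$0\le u\le L$,
$$\nm{z-z(\cdot-u)}_2^2=u\nm{Dz}_2^2\le4u\nm{z}_2^2/L .$$
Let $z_1$ be the average of $z(\cdot-u)$ over $0\le u<\lceil N/K\rceil$. Then
$\nm{z-z_1}_2\le2\sqrt{M/K}\,\nm{z}_2$. At a frequency with $K<|k|\le N/2$, the
multiplier of this average has modulus at most
$(\lceil N/K\rceil\,|\sin(\pi k/N)|)^{-1}\le1/2$. Thus
$\nm{z-\Pi z}_2\le2\nm{z-z_1}_2\le\nm{z}_2/2$ once $C_0\ge64$.
\end{proof}

\begin{lemma}\label{lem:cusp}
(a) $\cE(\Gamma)$ is a cusp space. (b) There is a cusp space of dimension at most
$5$.
\end{lemma}
\begin{proof}
(a) With $y=(t-a)/(\delta L)=2^{15}M(t-a)/N$, define
$$
\psi_a(t)=\frac16\Big(\sin^2\frac{\pi\nu_*y}2
+\sum_{j:\,\nu_j\le\nu_*}2^{-j}\sin^2\frac{\pi\nu_jy}2\Big).
$$
This vector lies in $\cE(\Gamma)$, takes values in $[0,1/2]$ and vanishes at $a$. By
symmetry it remains to consider $1\le t-a\le\delta L$, where $1/L\le y\le1$. We use
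$\sin(\pi s/2)\ge s$ for $0\le s\le1$. If $y\le1/\nu_*$, the first term in the
bracket is at least $\nu_*^2y^2\ge Ly^2\ge y$. Otherwise, choose $j$ with
$\nu_j\le1/y<\nu_{j+1}$. Then $\nu_j\le\nu_*$, and the $j$th term is at least
$2^{-j}\nu_j^2y^2=\nu_{j+1}y^2/4\ge y/4$. In both cases
$\psi_a(t)\ge y/24\ge64(t-a)/L$.

(b) For $t\in\bbZ_N$, let $y(t)=\sum_{j\ge0}y_j(t)8^{-j-1}$ be the fractional part of
$2^{14}Mt/N$, written in base $8$. Fix a bijection
$\iota:\{0,\dots,7\}\to\{0,1\}^3$, and define
$$
\gamma(t)=\sum_{j\ge0}(2/5)^j\iota(y_j(t))\in[0,5/3]^3,\qquad
\psi_a(t)=\nm{\gamma(t)-\gamma(a)}_2^2/18 .
$$
Each $\psi_a$ takes values in $[0,1/2]$ and vanishes at $a$. It lies in the span of
$1$, $\nm{\gamma(\cdot)}_2^2$ and the three coordinates of $\gamma$. Suppose that the
digits of $y(t)$ and $y(a)$ first differ at index $j$. Then $|y(t)-y(a)|\le8^{-j}$,
while some coordinate of $\gamma(t)-\gamma(a)$ has modulus at least
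$(2/5)^j-\sum_{i>j}(2/5)^i=(2/5)^j/3$. As $(2/5)^2\ge1/8$, we get
$\psi_a(t)\ge|y(t)-y(a)|/162$. Finally, if $|t-a|_N\le\delta L$, then
$|y(t)-y(a)|\ge\nm{2^{14}(t-a)/L}_\bbT=2^{14}|t-a|_N/L$, and $2^{14}/162>64$.
\end{proof}

\subsection{Dual certificates and the upper bounds}
Given a cusp space $Z$, let $W$ be the span of the pointwise products $uz$ with
$u\in U$ and $z\in Z$. Put
$$
\cV=U\otimes U+(\nabla W)\otimes U+U\otimes(\nabla W),\qquad
\beta=\max_{w\in W,\ \nm{w}_2=1}\nm{\nabla w}_2 .
$$
These objects do not depend on any grid. For a grid $(S_1,S_2)$, we write
$d_i,\bar d_i$ for the functions $d,\bar d$ associated with $S_i$.

\begin{proposition}[Dual certificates]\label{prop:dual}
Let $x$ be a block image on a grid $(S_1,S_2)$ with $S_1,S_2$ nonempty. There are
images $p,q$ such that
\begin{itemize}
\item[(i)] $p=\sgn D_1x$ on $S_1\times\bbZ_N$ and $q=\sgn D_2x$ on
$\bbZ_N\times S_2$;
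\item[(ii)] $|p(t,r)|\le1-2d_1(t)^2$ and $|q(t,r)|\le1-2d_2(r)^2$ for all $t,r$;
\item[(iii)] $\rho=D_1^*p+D_2^*q$ belongs to $\cV$, and $\nm{\rho}_2\le8\beta N$.
\end{itemize}
\end{proposition}
\begin{proof}
Below, $a$ ranges over $S_1$ and $b$ over $S_2$, and $\tilde\chi_a,\tilde\chi_b$ are
given by Lemma \ref{lem:blocks}(a) for the respective sets. The vector
$\sigma_a=\sgn D_1x(a,\cdot)$ is unimodular and jumps only on $S_2$. The vector
$\tau_b=\sgn D_2x(\cdot,b)$ is unimodular and jumps only on $S_1$. Use Lemma
\ref{lem:blocks}(b) to write
$$\sigma_a=f_a+\nabla F_a,\qquad\tau_b=g_b+\nabla G_b .$$
Define
\begin{gather*}
p_0=\sum_a\big(\tilde\chi_a(1-\psi_a)\big)\otimes f_a,\qquad
q_0=\sum_bg_b\otimes\big(\tilde\chi_b(1-\psi_b)\big),\\
\Phi=\sum_a\chi_a\otimes F_a-\sum_bG_b\otimes\chi_b,\qquad
p=p_0+\nabla_2\Phi,\qquad q=q_0-\nabla_1\Phi .
\end{gather*}
Since $\nabla_1$ and $\nabla_2$ commute, $\rho=-\nabla_1p_0-\nabla_2q_0$. We have
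$p_0\in W\otimes U$ and $q_0\in U\otimes W$, and both are bounded pointwise by
$3(1+1/12)\le4$. This proves (iii).

The construction is symmetric in the two variables, so it is enough to prove (i) and
(ii) for $p$. Substituting $\nabla F_a=\sigma_a-f_a$ gives $p=p_1+p_2+p_3$, where
\begin{align*}
p_1(t,r)&=\sum_a\chi_a(t)\big(\sigma_a(r)-\psi_a(t)f_a(r)\big),\\
p_2(t,r)&=\sum_a\big(\tilde\chi_a(t)-\chi_a(t)\big)\big(1-\psi_a(t)\big)f_a(r),\\
p_3(t,r)&=-\sum_bG_b(t)\nabla\chi_b(r).
\end{align*}
Fix $(t,r)$, abbreviate $d_1=d_1(t)$ and $\bar d_2=\bar d_2(r)$, and let $a$ be a
point of $S_1$ nearest to $t$. If $d_1\le\delta$, then $\chi(d_1)\ge1/2$ and
$\psi_a(t)\ge64d_1$. So \eqref{eq:f} and \eqref{eq:chi} give
$$
|p_1(t,r)|\le\chi(d_1)\big(1-\psi_a(t)\bar d_2\big)
\le1-4d_1^2-32\,d_1\bar d_2\one_{\{d_1\le\delta\}} .
$$
Lemma \ref{lem:blocks}(a) gives $|p_2(t,r)|\le d_1^2$. By \eqref{eq:F},
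\eqref{eq:chi} and $\bar d_2\le1/2$,
$$
|p_3(t,r)|\le32\,\bar d_2\big(d_1\one_{\{d_1\le\delta\}}+d_1^2/16\big)
\le32\,d_1\bar d_2\one_{\{d_1\le\delta\}}+d_1^2 .
$$
Adding the three bounds proves (ii). If $t=a$, then $d_1=0$ and $\psi_a(t)=0$, so
$p_2$ and $p_3$ vanish and $p_1(t,r)=\sigma_a(r)$. This proves (i).
\end{proof}

\begin{proposition}[Error bound]\label{prop:err}
Let $\Pi_\cV$ be the orthogonal projection onto $\cV$. If
$\nm{\hat x}_{TV}\le\nm{x}_{TV}$, then for every grid $\Delta$,
$$
\nm{\hat x-x}_2\lesssim(1+\beta NL^2)\nm{\Pi_\cV(\hat x-x)}_2
+L^2\nm{x}_{TV,\Delta^c}.
$$
\end{proposition}
\begin{proof}
Adding lines to $\Delta$ does not increase the right-hand side, so we may assume
that $S_1$ and $S_2$ are maximal separated sets. The grid then divides $\bbZ_N^2$
into rectangular cells with sides between $L$ and $3L$. Let $z^\flat$ be the block
image obtained by averaging $z$ over each cell. We need the Poincar\'e and trace
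inequality
\begin{equation}\label{eq:poincare}
\nm{z-z^\flat}_2+\nm{z-z^\flat}_{TV}\lesssim\nm{z}_{TV,\Delta^c}.
\end{equation}
To verify it, let $w$ equal $z-z^\flat$ on one cell and $0$ elsewhere, and let $v$
be the variation of $z$ inside that cell. Joining pairs of pixels by paths with one
turn and averaging gives $\nm{w}_1\le3Lv$. On each row or column of the cell, the
maximum of $|w|$ is at most the mean of $|w|$ plus the variation there. Hence
$\sum_r\max_t|w(t,r)|\le4v$ and $\sum_t\max_r|w(t,r)|\le4v$. The product of these
sums bounds $\nm{w}_2^2$, and twice their sum bounds the jumps of $w$ across the
boundary of the cell. So $\nm{w}_2\le4v$ and $\nm{w}_{TV}\le17v$. Summing over the
cells gives \eqref{eq:poincare}.

Let $h=\hat x-x$. Apply Proposition \ref{prop:dual} to $x^\flat$, and put
$\mathcal D(z)=\nm{z}_{TV}-\re\ip{z}{\rho}$. By (i), $\mathcal D(x^\flat)=0$, and
therefore $\mathcal D(x)\le2\nm{x-x^\flat}_{TV}$. Since $d_i\ge1/L$ on
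$\bbZ_N\setminus S_i$, (ii) and (iii) give
$$
2L^{-2}\nm{\hat x}_{TV,\Delta^c}\le\mathcal D(\hat x)
\le\mathcal D(x)+|\ip{h}{\rho}|
\le2\nm{x-x^\flat}_{TV}+8\beta N\nm{\Pi_\cV h}_2 .
$$
Applying \eqref{eq:poincare} to $x$ and to $h$, we obtain
$$
\nm{h-h^\flat}_2\lesssim\nm{h}_{TV,\Delta^c}
\lesssim L^2\nm{x}_{TV,\Delta^c}+\beta NL^2\nm{\Pi_\cV h}_2 .
$$
Lemma \ref{lem:blocks}(c), applied in each variable, gives
$\nm{h^\flat}_2\le4\nm{(\Pi\otimes\Pi)h^\flat}_2$. As $U\otimes U\subset\cV$, it
follows that $\nm{h}_2\le5\nm{h-h^\flat}_2+4\nm{\Pi_\cV h}_2$, which completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $\nu_j\le\nu_*$, then $2^j\le1+\log_2\nu_*$. So $|\Gamma|\lesssim\log\log L$, and
$|\Omega_*|\le2(2K+1)^2|\Gamma|\lesssim M^2\log\log L$. Each element of $B+\Gamma$
has modulus at most $k_*=K+2^{14}M\nu_*\lesssim\sqrt{MN}$.

Take $Z=\cE(\Gamma)$, which is a cusp space by Lemma \ref{lem:cusp}(a). Then $W$ and
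$\nabla W$ are contained in $\cE(B+\Gamma)$. Hence $\cV\subset\cE(\Omega_*)$ and
$\beta\le2\pi k_*/N\lesssim L^{-1/2}$. Since $x$ is feasible, we have
$\nm{\hat x}_{TV}\le\nm{x}_{TV}$, and by Parseval's identity,
$$
\nm{\Pi_\cV(\hat x-x)}_2\le N^{-1}\nm{P_{\Omega_*}\tilde A(\hat x-x)}_2\le2\eta/N .
$$
Proposition \ref{prop:err} now gives \eqref{eq:err}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}(i)]
Take $Z$ from Lemma \ref{lem:cusp}(b). Then $\dim\cV\le11(2K+1)^2$. By Proposition
\ref{prop:err}, the inner products with a basis of $\cV$ recover every block image.
Conversely, a map which recovers every block image is injective on the linear space
of block images on any one grid. There is a separated set with
$\lfloor N/\lceil L\rceil\rfloor\ge M/2$ points, so $m\ge M^2/4$.
\end{proof}

\subsection{The lower bounds}
The next lemma says that a cusp cannot be made from few frequencies. Its proof uses
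Minkowski's second theorem \cite[Chapter VIII]{Cassels} in the following form: a
full-rank lattice $\Lambda\subset\bbR^s$ contains linearly independent vectors
$v^1,\dots,v^s$ with $\prod_i\nm{v^i}_\infty\le\det\Lambda$.

\begin{lemma}\label{lem:bohr}
Let $m\ge1$ and $\ell\ge2$ be integers, let $\kappa\ge1$, and let
$\alpha_1,\dots,\alpha_m\in\bbR$. Suppose that
$$
\frac u\ell\le\kappa\max_j\nm{u\alpha_j}_\bbT^2\qquad
\text{for all integers }1\le u<\ell .
$$
Then $\ell\le\big(\kappa\,(m+1)!\big)^{2^{m+1}}$.
\end{lemma}
\begin{proof}
Let $s=m+1$ and $E=\kappa\,s!$. Number the coordinates of $\bbR^s$ from $0$ to $m$,
and consider the lattice
$$
\Lambda=\{(u/\ell,\ u\alpha_1-z_1,\dots,u\alpha_m-z_m):u,z_1,\dots,z_m\in\bbZ\}.
$$
It has determinant $1/\ell$ and contains the coordinate vectors $e_1,\dots,e_m$.
Every $v\in\Lambda$ satisfies
\begin{equation}\label{eq:parabola}
|v_0|\le\kappa\nm{v}_\infty^2 .
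\end{equation}
Indeed, this follows from the hypothesis if $0<|u|<\ell$, and otherwise
$|v_0|\le v_0^2$.

Take $v^1,\dots,v^s$ from Minkowski's theorem, ordered so that the numbers
$\lambda_i=\nm{v^i}_\infty$ are nondecreasing. Then
$\lambda_1\cdots\lambda_s\le1/\ell$, so $\lambda_1<1$. Lattice vectors with $v_0=0$
have integer coordinates, so $v^1_0\ne0$. Hence, for each $1\le i\le s$, we can extend
$v^1,\dots,v^i$ to a basis of $\bbR^s$ using $s-i$ of the vectors $e_1,\dots,e_m$.
This basis lies in $\Lambda$, so its determinant has modulus at least $1/\ell$.

Up to sign, this determinant is an $i\times i$ minor of $(v^1,\dots,v^i)$ which
includes coordinate $0$. Each of the $i!$ terms of the minor contains one factor
$v^l_0$ with $l\le i$, and $|v^l_0|\le\kappa\lambda_l^2\le\kappa\lambda_i\lambda_l$
by \eqref{eq:parabola}. Therefore
$$
\lambda_1\cdots\lambda_s\le\frac1\ell\le E\lambda_i\cdot\lambda_1\cdots\lambda_i .
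$$
Put $b_i=E^{-1}\prod_{l>i}\lambda_l$. The last inequality says that
$b_i\le\lambda_i$, so $b_{i-1}=\lambda_ib_i\ge b_i^2$. Since $b_s=1/E$, we conclude
that $1/\ell\ge b_0\ge E^{-2^s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We show that at least half of the residue classes of frequencies modulo $n$, each
taken together with its negative, must supply a cusp of their own.

\emph{Step 1: the images.} Let $Q=N/n\in\{2\ell,2\ell+1\}$. Define vectors on
$\bbZ_N$ by
$$
v=\one_{[0,\ell)},\qquad w=\one_{[0,\ell)}-\one_{[\ell-Q,0)},\qquad
w_u=\one_{[0,u)}-\one_{[-u,0)}\quad(1\le u<\ell).
$$
Let $\mathcal R$ be the set of $\omega\in\{0,\dots,n-1\}^2$ with $\omega_1=0$ or
$n/4\le\omega_1\le3n/4$. Then $|\mathcal R|\ge n^2/2$. For $\omega\in\mathcal R$ and
$j\in\bbZ_n^2$, let $c_j=\cos(2\pi\,\omega\cdot j/n)$, and put
\begin{align*}
x^\omega(t,r)&=\sum_j\sgn(c_j)\,w(t-Qj_1)\,v(r-Qj_2),\\
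h_u(t,r)&=\sum_jc_j\,w_u(t-Qj_1)\,v(r-Qj_2).
\end{align*}
Each $x^\omega$ is a block image on the grid $S_1=S_2=Q\bbZ+\{0,\ell\}$, with values
in $\{-1,0,1\}$. Let $\mathcal X=\{x^\omega:\omega\in\mathcal R\}$.

Subtracting $h_u$ from $x^\omega$ multiplies the $2u$ central rows of the $j$th
wavelet by $1-|c_j|$. Each column of that wavelet still passes monotonically from
$-\sgn c_j$ to $\sgn c_j$, so the variation along columns is unchanged. Each of the
$2u$ rows has two jumps to the value zero, and both shrink by $|c_j|$. Since
$\sum_j|c_j|\ge\sum_jc_j^2\ge n^2/2$,
\begin{equation}\label{eq:drop}
\nm{x^\omega}_{TV}-\nm{x^\omega-h_u}_{TV}=4u\sum_j|c_j|\ge2un^2 .
\end{equation}

\emph{Step 2: a cusp in one residue class.} Suppose that $\Omega$ recovers
$x^\omega$, and let $p,q,\rho$ satisfy \eqref{eq:kkt} for this image. Then
$|\ip{z}{\rho}|\le\nm{z}_{TV}$ for all $z$. Taking $z=x^\omega-h_u$ and using
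\eqref{eq:drop} gives $\re\ip{h_u}{\rho}\ge2un^2$.

We now bound the same quantity from above. Write $s(k)=2|\sin(\pi k/N)|$. Since $p$
and $q$ are bounded by $1$,
$$N^{-2}|\tilde A\rho(k)|\le s(k_1)+s(k_2).$$
Moreover,
$$
\tilde Ah_u(k)=Aw_u(k_1)\,Av(k_2)\sum_jc_je^{-2\pi i\,k\cdot j/n}.
$$
The sum over $j$ has modulus at most $n^2$, and it vanishes unless
$k\equiv\pm\omega\pmod n$. Let $\Omega_\omega$ be the set of $k\in\Omega$ which
satisfy this congruence. Since $Aw_u(0)=0$, frequencies with $k_1=0$ contribute
nothing. For the other $k\in\Omega_\omega$, the definition of $\mathcal R$ gives
$|k_1|\ge n/4$, so $s(k_1)\ge4|k_1|/N\ge1/Q$. Also,
$$
s(k_1)|Aw_u(k_1)|=s(k_1u)^2,\qquad|Av(k_2)|\le\ell,\qquad s(k_2)|Av(k_2)|\le2 .
$$
Parseval's identity and the inequality $\ell+2Q\le6\ell$ now give
$$
2un^2\le|\ip{h_u}{\rho}|\le n^2(\ell+2Q)\sum_{k\in\Omega_\omega}s(k_1u)^2
\le24\pi^2n^2\ell\sum_{k\in\Omega_\omega}\nm{k_1u/N}_\bbT^2
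$$
for all $1\le u<\ell$. Thus $m=|\Omega_\omega|\ge1$, and the numbers $k_1/N$,
$k\in\Omega_\omega$, satisfy the hypothesis of Lemma \ref{lem:bohr} with
$\kappa=120m$. We have shown that
\begin{equation}\label{eq:class}
\Omega\text{ recovers }x^\omega\quad\Longrightarrow\quad
|\Omega_\omega|\ge\mu(\ell).
\end{equation}

\emph{Step 3: counting.} Each frequency lies in at most two of the sets
$\Omega_\omega$, so
$|\Omega|\ge\frac12\sum_{\omega\in\mathcal R}|\Omega_\omega|$. Together with
\eqref{eq:class}, this proves the first claim of (i), and (ii) follows on taking
expectations. If $n=1$, then $\Omega_0=\Omega$, which gives the second claim of (i).

\emph{Step 4: the highest frequency.} Let $R=\max_{k\in\Omega}|k_1|$. Since
$N\ge8n$, (iii) is clear if $R>N/8$, so assume $R\le N/8$. Let $\rho$ be the
certificate of $x^0$, and for $u\in\bbZ$ let
$\varphi(u)=\re\ip{x^0(\cdot-u,\cdot)}{\rho}$. This extends to an $N$-periodic
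trigonometric polynomial of degree at most $R$. On the integers,
$|\varphi|\le\nm{x^0}_{TV}=4n^2\ell+2nN\le4nN$. Bernstein's inequality gives
$\nm{\varphi}_\infty\le4nN+(\pi R/N)\nm{\varphi}_\infty$, so
$\nm{\varphi}_\infty\le8nN$ on $\bbR$.

The average of the shifts of $x^0$ by $u=1$ and $u=-1$ equals $x^0$ with the $4n$
rows adjacent to its sign changes set to zero. This leaves the variation along
columns unchanged and removes $2n$ unit jumps from each of those rows. Hence
$\varphi(0)-\frac12(\varphi(1)+\varphi(-1))\ge8n^2$. By Bernstein's inequality again,
$$16n^2\le\nm{\varphi''}_\infty\le(2\pi R/N)^2\cdot8nN .$$
So $R^2\ge nN/(2\pi^2)$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}(ii)]
Let $J=\lfloor M/3\rfloor$ and $S=\{i(\lceil L\rceil+1):0\le i<2J\}$. Since
$\lceil L\rceil+1\le3L/2$, the points of $S$ are at cyclic distance at least
$\lceil L\rceil+1$. Let $\phi$ be alternately $0$ and $1$ on the $2J$ arcs of
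$\bbZ_N\setminus S$. Let $Y=\{(t,r):t+r\in S\}$, and consider the images which equal
$\phi(t+r)$ off $Y$ and take arbitrary values in $[0,1]$ on $Y$. Every row and
column of such an image has variation $2J$, so all of them have the same total
variation. The $\{0,1\}$-valued ones belong to $\cS_{N,M}$.

If $m<JN$, then $2m<|Y|$, so $\ker\mathcal A$ contains a real image $h$ supported in
$Y$ with $\nm{h}_\infty=1$. On $Y$, let $x=0$ where $h\ge0$ and $x=1$ where $h<0$,
and let $x(t,r)=\phi(t+r)$ off $Y$. Then $x$ and $x+h$ are both of the above form and
have the same measurements. So $\mathcal A$ does not recover $x$.
\end{proof}

\section{Conclusion}
For uniform recovery by anisotropic total variation, the $O(MN)$ samples of a
Cartesian cross are optimal when the jumps are only known to be separated within
each row and column. When the jumps lie on a separated grid, an explicit set of
$O(M^2\log\log(N/M))$ Fourier samples is enough, and this order is optimal when $N$
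is a power of two. The factors $M^2$ and $\log\log(N/M)$ multiply in our lower bound
because $\bbZ_N$ then has a subgroup of order comparable to $M$. We do not know
whether they also multiply when $N$ is prime.

\end{document}
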